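\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\title{Limits of decomposition for lines of fixed-cycle intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boon and van Leeuwaarden approximate a network of fixed-cycle traffic-light (FCTL) queues by handing the joint distribution of one cycle of traffic from each intersection to the next. We show that the worst-case error of this method, and of every refinement that hands on a fixed number of cycles, grows at least linearly in the number $n$ of intersections. For every $m$ and all large $n$ we construct two lines, with the same signal settings and arbitrarily low load, in which the arrivals to the last intersection have exactly the same distribution over $m$ consecutive cycles and the same asymptotic variance. The mean queue length at that intersection is bounded in one line and of order $n$ in the other, with constants that depend on $m$ and the cycle length. No faster growth is possible when the cycle length, the load and the dispersion of the external arrivals are fixed. The examples use the FCTL assumption that undelayed vehicles pass freely, and a main stream whose mean flow within the green wave exceeds the discharge rate of a queue. They do not cover lines with time-homogeneous Poisson input.
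\end{abstract}

\section{Introduction}

A traffic light reshapes the flow that passes through it, so the queue at one intersection depends on everything upstream. For an isolated intersection with fixed signal times the standard model is the fixed-cycle traffic-light (FCTL) queue, whose steady state is known in detail \cite{pollaczek,darroch,multilane,fctlsolo}. Boon and van Leeuwaarden \cite{BL} solved this model for arrivals that are correlated within a cycle, and used the solution to approximate networks. The joint distribution of one cycle of output is handed to the next intersection, where successive cycles are treated as independent. On lines of ten intersections this decomposition agreed closely with simulation, with some loss of accuracy at high loads. One may hope that the error is small whenever the load is moderate, or that it can be made small by handing on a few more cycles. This paper shows that neither is true in general, and finds the order of the worst case.

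Picture a narrow green wave in which moving vehicles follow each other more closely than vehicles that pull away from a queue. One vehicle turns in from a side road and stops at the next red light. The group behind it has to stop too, and leaves with longer headways. The resulting platoon no longer fits in the green wave, so most of it is stopped again and it catches the next group. After $n$ intersections the platoon holds of the order of $n$ vehicles. We use this mechanism in two ways, which we discuss in turn.

\vspace{.3cm}
\noindent{\bf Queue growth in light traffic.}
We first give an explicit line of $n$ intersections, with fixed cycle length and arbitrarily low load, in which side traffic of rate $1/n$ raises the mean queue length at the last intersection to order $n$. The decomposition of \cite{BL} predicts a bounded mean, and its extension to independent blocks of $m$ cycles predicts $O(m)$ (Theorem~\ref{thm:growth}). The main stream must bring more than one vehicle per slot on average in the slots of the green wave. This is allowed by the arrival model of \cite{BL}, but does not happen in its numerical examples. Order $n$ is the largest possible on any line with given bounds on cycle length, load and dispersion (Theorem~\ref{thm:upper}).

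The mechanism has precedents in other models. Kerner \cite{kerner1,kerner2} found in microscopic simulations that a green wave can be metastable, and that turning-in traffic can make it break down. Shneer and Stolyar \cite{shneer} proved, for a particle system on a ring, that rare perturbations create macroscopic clusters above a critical density. Their argument, like ours, uses that a small cluster survives with positive probability. These works do not concern FCTL queues or their decomposition.

\vspace{.3cm}
\noindent{\bf Indistinguishable networks.}
Our main result shows that the failure is not caused by the independence assumption, since the required information is absent from the distribution that is handed on. For every $m$ and all large $n$ there are two lines of the above type whose last intersections see \emph{exactly} the same arrival distribution over $m$ cycles, and the same asymptotic variance, while one mean queue length is bounded and the other is of order $n$ (Theorem~\ref{thm:main}). The constants depend on $m$ and are not explicit. Every method that works from these data has an error of order $n$ on one of the two lines, even if it is given the data without error.

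Decomposition methods such as \cite{qna} are known to fail at heavily loaded stations, where variability on long time scales matters \cite{suresh}. It is also known that inputs with the same mean and autocorrelation can produce very different queues \cite{hajek}. In our examples the load is low and the asymptotic variance is matched. Moreover, the inputs cannot be chosen freely, because the network has to produce them from independent cycles. We obtain the exact match by showing that the effect of a distant side road on the $m$-cycle distribution can be cancelled by adjusting a fixed set of nearby side roads. The proof selects a network at which a Jacobian has maximal rank, a device familiar from control theory \cite{krener}, and needs estimates that are uniform in the length of the line.

\vspace{.3cm}
\noindent{\bf Outline of the paper.}
Section~\ref{sec:model} describes the model and our family of examples. Section~\ref{sec:growth} proves the linear upper and lower bounds and compares them with the decomposition. Section~\ref{sec:match} constructs the indistinguishable networks. Section~\ref{sec:concl} concludes.

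\section{Lines of FCTL queues}\label{sec:model}

Subsection~\ref{sec:descr} recalls the model of \cite{BL}, and Subsection~\ref{sec:example} introduces the lines used in all lower bounds.

\subsection{Model description}\label{sec:descr}

\begin{assumption}[Discrete time]\label{ass:time}
Time consists of slots $t\in\Z$, and all $n$ intersections have cycle length $c$. The set $\Gamma_k$ of green slots of intersection $k$ is periodic, with $g_k$ consecutive slots per cycle. Travel times are fixed, and we remove them by shifting the clock of each intersection.
\end{assumption}

\begin{assumption}[FCTL dynamics]\label{ass:fctl}
Let $Y_k(t)$ and $O_k(t)$ be the input and output of intersection $k$ in slot $t$, and $X_k(t)$ the queue length at the end of that slot. Then
\begin{equation}\label{eq:dyn}
O_k(t)=\begin{cases}
0 & \text{if } t\notin\Gamma_k,\\
1 & \text{if } t\in\Gamma_k,\ X_k(t-1)>0,\\
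Y_k(t) & \text{if } t\in\Gamma_k,\ X_k(t-1)=0,
\end{cases}
\qquad X_k(t)=X_k(t-1)+Y_k(t)-O_k(t).
\end{equation}
The third case is known as the FCTL assumption.
\end{assumption}

\begin{assumption}[External arrivals]\label{ass:arr}
We have $Y_1=A_1$ and $Y_k=O_{k-1}+A_k$ for $k\geq2$. The external streams $A_k$ are independent, and each consists of i.i.d.\ cycles. The number of vehicles in one cycle of $A_k$ has mean $\lambda_k$ and variance at most $D\lambda_k$. All loads $(\lambda_1+\dots+\lambda_k)/g_k$ are at most $\rho\in(0,1)$.
\end{assumption}

For a stream $Y$ we write $Y(s,t]=\sum_{s<u\leq t}Y(u)$, and $\Gamma(s,t]$ denotes the number of green slots in $(s,t]$. We put $V_k(t)=X_1(t)+\dots+X_k(t)$. Two consequences of \eqref{eq:dyn} are used throughout: $X_k(t)$ is a nondecreasing function of $X_k(t-1)$, and
\begin{equation}\label{eq:max}
O_k(t)\leq\max\{1,Y_k(t)\}.
\end{equation}

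We define the steady state pathwise, following Loynes \cite{loynes}. Consider one queue whose input has \emph{rate} $\lambda<g$, meaning that $c\,Y(s,0]/|s|\to\lambda$ as $s\to-\infty$. If $s\leq t$ is the last time at which a solution of \eqref{eq:dyn} vanishes, then every green slot in $(s,t]$ releases exactly one vehicle, so
\begin{equation}\label{eq:lastzero}
X(t)=Y(s,t]-\Gamma(s,t].
\end{equation}
As $X(t)\geq0$, this bounds $s$ from below. The solutions that start empty at time $-T$ therefore increase, as $T\to\infty$, to a finite solution that vanishes at arbitrarily early times. It is the only such solution, and up to time $t$ it depends only on the input up to time $t$. By \eqref{eq:lastzero} it satisfies $X(t)=o(|t|)$ as $t\to-\infty$, so the output again has rate $\lambda$. Applying this to one intersection after another gives the steady state of the line. All processes below are in steady state unless stated otherwise.

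An \emph{$m$-cycle decomposition} treats the intersections in order. It computes the steady-state output of intersection $k$, and replaces it by a stream that consists of i.i.d.\ blocks of $m$ cycles and has the same marginal distribution in every slot. This stream, together with $A_{k+1}$, is the input of intersection $k+1$. The block boundaries and the dependence within a block may be chosen in any way. We write $\hat X_k(t)$ for the resulting queue lengths. The network algorithm of \cite{BL} is a $1$-cycle decomposition.

\subsection{Motivating example}\label{sec:example}

Fix an integer $h\geq7$, and put $c=2h$ and $g=h+1$. The \emph{alternating line} has
\[
\Gamma_k=\{kh,\dots,kh+h\}+c\Z\quad(k\leq n-1),\qquad
\Gamma_n=\{nh,\dots,nh+h-1\}+c\Z .
\]
In the original clocks, all signals turn green together and the travel time is half a cycle. The first $n-1$ signals are identical, and the last has one green slot fewer. The multiples of $h$ are green at each of the first $n-1$ intersections. They form the green wave, and we call them \emph{band slots}.

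The \emph{main stream} $B$ brings $B_j$ vehicles to intersection 1 in slot $jh$, and none in other slots. The $B_j$ are i.i.d.\ with mean $b>0$ and finite variance, and we require $2b+1<h$. In each slot $kh+1+jc$, $j\in\Z$, a \emph{side vehicle} arrives at intersection $k\leq n-1$ with probability $p_k$, independently of everything else. These slots are red at intersection $k-1$, so side traffic does not conflict with the main flow. We require $\sum_kp_k<1$. All loads are then below $(2b+1)/h$, which is as small as we like when $h$ is large.

Table~\ref{tab:example} follows a single side vehicle for $h=10$ and $B_j\equiv2$. It passes intersection 1 in slot $-9$ and stops at intersection 2, where it holds up the pair that arrives in slot 0. At each of the next intersections the platoon loses its first vehicle and gains a pair. From intersection 10 onwards it fills more than a whole green period. The last intersection cannot keep up with a long run of full green periods, however low its load.

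\begin{table}[ht]
\[
\begin{array}{c|c|ccc|cccc|ccccc|c}
\hline
t & -9 & \mathbf{0} & 1 & 2 & \mathbf{10} & 11 & 12 & 13 & \mathbf{20} & 21 & 22 & 23 & 24 & \mathbf{30}\\
\hline
O_1(t) & 1 & 2 & 0 & 0 & 2 & 0 & 0 & 0 & 2 & 0 & 0 & 0 & 0 & 2\\
O_2(t) & 0 & 1 & 1 & 1 & 2 & 0 & 0 & 0 & 2 & 0 & 0 & 0 & 0 & 2\\
O_3(t) & 0 & 1 & 0 & 0 & 1 & 1 & 1 & 1 & 2 & 0 & 0 & 0 & 0 & 2\\
O_4(t) & 0 & 1 & 0 & 0 & 1 & 0 & 0 & 0 & 1 & 1 & 1 & 1 & 1 & 2\\
\hline
\end{array}
\]
\caption{Outputs after one side vehicle, for $c=20$ and $g=11$. Band slots are in bold. There are no departures in the slots omitted between $-9$ and $30$.}
\label{tab:example}
\end{table}

\section{Queue growth in light traffic}\label{sec:growth}

We derive upper bounds for general lines in Subsection~\ref{sec:prelim}. In Subsection~\ref{sec:platoon} we follow a platoon along the alternating line, and in Subsection~\ref{sec:last} we turn this into a lower bound for the last queue.

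\subsection{Preliminaries}\label{sec:prelim}

We start with a backlog bound of a kind that is standard in network calculus \cite{netcal}. Take $r_1,\dots,r_n\geq0$ with $r_1+\dots+r_k\leq g_k$ for all $k$, and let
\begin{equation}\label{eq:W}
W_k(t)=\sup_{s\leq t}\big\{A_k(s,t]-r_k(t-s)/c\big\}\geq0 .
\end{equation}
Let $s\leq t$ be the last zero of $X_k$. Since $\Gamma_k(s,t]\geq g_k(t-s)/c-g_k$, we have (with $V_0=0$)
\[
V_k(t)=V_{k-1}(s)+\sum_{i\leq k}A_i(s,t]-\Gamma_k(s,t]
\leq V_{k-1}(s)+g_k+\sum_{i\leq k}\big(A_i(s,t]-r_i(t-s)/c\big).
\]
The $i$-th term of the last sum is at most $W_i(t)-W_i(s)$. Induction on $k$ now gives the following lemma, which holds pathwise and uses no independence.

\begin{lemma}\label{lem:backlog}
If $r_1+\dots+r_k\leq g_k$ for all $k$, then $V_n(t)\leq\sum_{k=1}^n\big(g_k+W_k(t)\big)$ for all $t$.
\end{lemma}

Kingman's inequality \cite{kingman} states that a random walk started at zero, whose steps have mean $-\mu<0$ and variance $\sigma^2$, has expected maximum at most $\sigma^2/(2\mu)$. Consider a stream of i.i.d.\ blocks of $m$ cycles, with block total $S$, and define $W$ as in \eqref{eq:W} with $mr>\E[S]$. Bounding the two outer blocks that meet $(s,t]$ by full blocks, and numbering the blocks backwards from $t$, we get $W(t)\leq S_0+S_1+\sup_{j\geq1}\sum_{i=2}^j(S_i-mr)$. Hence
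\begin{equation}\label{eq:kingman}
\E[W(t)]\leq2\,\E[S]+\frac{\Var(S)}{2(mr-\E[S])}.
\end{equation}
With $m=1$ and $r_k=\lambda_k/\rho$ this gives $\E[W_k(t)]\leq2\lambda_k+D/(2(1-\rho))$. As $\sum_k\lambda_k\leq c$, Lemma~\ref{lem:backlog} yields $\E[V_n(t)]\leq C_0n$, where $C_0=3c+D/(2(1-\rho))$.

The same bound limits how far back a queue can remember. Let $X_n^{[m]}(t)$ be the queue length at time $t$ if intersection $n$ starts empty at time $t-mc$ and receives its true input. By monotonicity, $X_n^{[m]}(t)=X_n(t)$ if $X_n$ vanishes somewhere in $[t-mc,t]$. Otherwise intersection $n$ releases $mg_n$ vehicles in $(t-mc,t]$, so that $V_n(t-mc)+\sum_kA_k(t-mc,t]\geq mg_n$. Define $W'_k$ by \eqref{eq:W} with $r_k=\lambda_k(1+\rho)/(2\rho)$. The last inequality implies
\[
V_n(t-mc)+\sum_kW'_k(t)\geq mg_n(1-\rho)/2 .
\]
By \eqref{eq:kingman} the left side has mean at most $3C_0n$. Markov's inequality completes the proof of the following result.

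\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:time}--\ref{ass:arr}, with $C_0=3c+D/(2(1-\rho))$, for all $t$ and $m\geq1$,
\[
\sum_{k=1}^n\E[X_k(t)]\leq C_0n,\qquad
\P\big(X_n(t)\neq X_n^{[m]}(t)\big)\leq\frac{6C_0}{1-\rho}\cdot\frac nm .
\]
\end{theorem}

We show next that a single lightly loaded intersection can hold a fixed fraction of the first bound.

\subsection{Platoon growth}\label{sec:platoon}

From now on we consider the alternating line. Let $k\leq n-1$, let $s\in kh+c\Z$, and let $s=\gamma_1<\gamma_2<\cdots$ be the green slots of intersection $k$ from $s$ onwards. We say that $O_k$ has a \emph{platoon of length $M$ at $s$} if $O_k(\gamma_i)=1$ for $i=1,\dots,M$. Its \emph{end} is $e=\gamma_M$. The platoon is \emph{clean} if in addition $O_k(t)=B(t)$ for all $t>e$.

Suppose that $k\leq n-2$ and that $O_k$ has a platoon of length $M\geq2$ at $s$. The green slots of intersection $k+1$ after slot $s$ are $\gamma_1+h,\gamma_2+h,\dots$. Also $\gamma_{i+1}\leq\gamma_i+h$, with equality only if $\gamma_{i+1}$ is a band slot. We show by induction that
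\begin{equation}\label{eq:keep}
O_{k+1}(\gamma_i+h)=1,\qquad i=1,\dots,M-1 .
\end{equation}
By the induction hypothesis, exactly $i-1$ vehicles leave intersection $k+1$ strictly between slots $s$ and $\gamma_i+h$. If $\gamma_{i+1}<\gamma_i+h$, then at least $i$ vehicles arrive in that period, in slots $\gamma_2,\dots,\gamma_{i+1}$. The queue is then nonempty and releases one vehicle. If $\gamma_{i+1}=\gamma_i+h$, then no side vehicle arrives in this slot and the input is exactly one. The output is then one whether or not the queue is empty. This proves \eqref{eq:keep}.

Suppose further that the platoon is clean and that $p_{k+1}=0$. Let $M'$ be the smallest $i\geq M-1$ with $X_{k+1}(\gamma_i+h)=0$. It is a.s.\ finite because $2b<g$. Then $O_{k+1}$ has a platoon of length $M'$ at $s+h$, with end $e'=\gamma_{M'}+h\geq e$. After $e'$ the input is $B$, which uses only green slots. The queue stays empty, so the new platoon is clean. All vehicles that arrive in $(s,e']$ have left by time $e'$, so $M'\geq M-1+B(e,e']$. This establishes the next lemma.

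\begin{lemma}\label{lem:platoon}
Let $k\leq n-2$, and let $O_k$ have a platoon of length $M\geq2$ at $s$, with end $e$.
\begin{itemize}
\item[(i)] Whatever the side traffic, $O_{k+1}$ has a platoon of length $M-1$ at $s+h$.
\item[(ii)] If the platoon is clean and $p_{k+1}=0$, then $O_{k+1}$ has a clean platoon at $s+h$ whose length $M'$ and end $e'\geq e$ satisfy $M'\geq M-1+B(e,e']$.
\end{itemize}
\end{lemma}

The lemma assumes nothing about the traffic before time $s$, so earlier platoons cannot spoil it.

\subsection{Queue length at the last intersection}\label{sec:last}

Let $2\leq N\leq n-1$ and suppose that $p_2=\dots=p_N=0$. Take $a\in(1,2]$, and let $\beta$ be the probability of the event
\begin{equation}\label{eq:survive}
B_0+\dots+B_{j-1}\geq aj\quad\text{for all }j\geq1 .
\end{equation}
If $a<b$, the walk $B_0+\dots+B_{j-1}-aj$ tends to infinity and so attains its minimum. Some translate of \eqref{eq:survive} thus occurs a.s., and $\beta>0$. If $B_j\equiv2$ and $a=2$, then $\beta=1$.

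Suppose that \eqref{eq:survive} holds and that a side vehicle arrives at intersection 1 in slot $1-h$. For the moment, delete all later side vehicles at intersection 1. That intersection is always empty, because all its arrivals occur in green slots. The side vehicle therefore reaches intersection 2 during red, and $X_2(-1)\geq1$. Let $e_2\geq0$ be the first time after that at which $X_2$ vanishes. Then $O_2$ has a clean platoon at $0$, with end $e_2$ and length $M_2\geq1+B(-1,e_2]$. By induction and Lemma~\ref{lem:platoon}(ii), for $2\leq k\leq N$ the output $O_k$ has a clean platoon at $(k-2)h$, with end $e_k\geq(k-2)h$ and length
\[
M_k\geq1+B(-1,e_k]-(k-2)\geq2+(a-1)(k-1).
\]
The second inequality is \eqref{eq:survive} with $j=k-1$, and it provides the condition $M_k\geq2$ for the next step. In particular $M_N\geq(a-1)N$. Put
\begin{equation}\label{eq:K}
K=\Big\lfloor\frac{(a-1)N-(n-1-N)}{g}\Big\rfloor
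\end{equation}
and assume $K\geq1$. By Lemma~\ref{lem:platoon}(i), $O_{n-1}$ has a platoon of length $Kg$ at $s=(n-3)h$.

During $[s,s+Kc)$ the last intersection thus receives $g$ vehicles per cycle, and at most one per slot. By \eqref{eq:max} it releases at most $h$ vehicles per cycle. Hence
\begin{equation}\label{eq:buildup}
X_n(t)\geq jg-(j+1)h=j-h\qquad\text{for }s+jc\leq t<s+(j+1)c,\quad0\leq j<K .
\end{equation}
All these times precede $nc$. So \eqref{eq:buildup} also holds without deleting any vehicles, provided that the next $n$ side slots of intersection 1 are unused. The event that we have now described has probability $\beta p_1(1-p_1)^n$.

Fix $t$. For each $j$ with $\lfloor K/2\rfloor\leq j<K$, translate this event by a whole number of cycles so that $t$ lies in the $j$-th interval of \eqref{eq:buildup}. The translates are disjoint, because their initial side vehicles are fewer than $n$ cycles apart. Adding their probabilities gives the following bound.

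\begin{lemma}\label{lem:lower}
Let $2\leq N\leq n-1$, $p_2=\dots=p_N=0$ and $a\in(1,2]$. If $K\geq1$ in \eqref{eq:K}, then for all $t$,
\[
\P\big(X_n(t)\geq\lfloor K/2\rfloor-h\big)\geq\tfrac12K\beta p_1(1-p_1)^n .
\]
\end{lemma}

Now let $b>1$, $p_1=1/n$ and $p_k=0$ for $k\geq2$. Take $N=n-1$ and $a=\min\{2,(1+b)/2\}$. Then $K/n\to(a-1)/g$, and the lower bound in Lemma~\ref{lem:lower} tends to a positive constant.

Consider any $m$-cycle decomposition of this line, with inputs $\hat Y_k$. By \eqref{eq:max}, the quantity $\E[\max\{1,\hat Y_k(t)\}^2]$ does not increase with $k$, so it is at most $\nu=1+\E[B_0^2]$. The rate is preserved as well. The total $S$ of one block of $\hat Y_n$ therefore satisfies $\E[S]\leq m(2b+1)$ and $\Var(S)\leq(mc)^2\nu$. Lemma~\ref{lem:backlog} for a single queue, with $r=h$, and \eqref{eq:kingman} give
\[
\E[\hat X_n(t)]\leq h+2m(2b+1)+\frac{mc^2\nu}{2(h-2b-1)} .
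\]
Together with Theorem~\ref{thm:upper}, this proves our first lower bound.

\begin{theorem}\label{thm:growth}
Consider the alternating line with $b>1$, $h\geq7$, $h>2b+1$, $p_1=1/n$ and no other side traffic. There are constants $\kappa,C>0$, depending only on $h$ and the distribution of $B_0$, such that for all large $n$ and all $t$,
\[
\P\big(X_n(t)\geq\kappa n\big)\geq\kappa,\qquad\kappa^2n\leq\E[X_n(t)]\leq Cn,
\]
whereas every $m$-cycle decomposition gives $\E[\hat X_n(t)]\leq Cm$, for all $m\geq1$.
\end{theorem}

\begin{remark}
If $m=o(n)$, Markov's inequality shows that the total variation distance between $\hat X_n(t)$ and $X_n(t)$ is at least $\kappa-o(1)$. The same holds for $X_n^{[m]}(t)$, whose mean is at most $m(2b+1)$. By Theorem~\ref{thm:upper}, the distance for $X_n^{[m]}(t)$ tends to zero if $m/n\to\infty$. In this sense the memory of the last queue is of exact order $n$ cycles.
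\end{remark}

\begin{remark}
Any excess over $b=1$ suffices. For instance, $B_j$ may be Poisson, or it may equal one except for rare pairs. The threshold is sharp. Let $b<1$ and $\sum_kp_k\leq1-b$, and define $W$ by \eqref{eq:W} for the sum of all external streams, with $r=2$. A vehicle leaves intersection $n-1$ in every band slot that starts with $V_{n-1}>0$. As fewer than two vehicles arrive per cycle on average, $V_{n-1}$ vanishes at arbitrarily early times. Going back to its last zero gives $V_{n-1}(t)\leq1+W(t)$. The induction step of Lemma~\ref{lem:backlog} then gives $V_n(t)\leq h+1+W(t)$, whose mean is bounded in $n$ by \eqref{eq:kingman}.
\end{remark}

\begin{remark}
The growth is caused by the FCTL assumption. Take $B_j\equiv2$ in Theorem~\ref{thm:growth}, so that any $c$ consecutive slots contain at most five external arrivals. Suppose that a green slot released $\min\{1,X(t-1)+Y(t)\}$ vehicles instead. Then $X(t)=\max_{s\leq t}\{Y(s,t]-\Gamma(s,t]\}$. If $s$ attains this maximum, using $s+c$ for $X(t+c)$ shows that $O(t,t+c]\leq Y(s,s+c]$. The bound of five would pass from link to link, and no queue would ever exceed five vehicles.
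\end{remark}

\section{Indistinguishable networks}\label{sec:match}

Theorem~\ref{thm:growth} leaves room for a method that makes better use of $m$ cycles, for example by fitting a Markov chain to them. We now exclude all such methods. Throughout this section $B_j\equiv2$, and $h\geq7$ and $m\geq1$ are fixed.

For $\ell\geq1$ let $P_\ell=\{p\in[0,1)^\ell:\sum_kp_k<1\}$, and consider the alternating line with $n=\ell+1$ and side probabilities $p\in P_\ell$. The input $O_\ell$ of the last intersection takes values in $\{0,1,2\}$. Let $F_\ell(p)$ be the vector that lists the probabilities of all $3^{(m+1)c}$ patterns of $O_\ell$ on the window $[\ell h,\ell h+(m+1)c)$, followed by the number $\sum_kp_k(1-p_k)$. The dimension of this vector does not depend on $\ell$.

The pattern probabilities determine the distribution of $Y_n$ on any $mc$ consecutive slots, with time measured from the start of a green period of intersection $n$. The last entry is the asymptotic variance $\lim_{j\to\infty}\Var(Y_n(0,jc])/j$. Indeed, $Y_n(0,jc]$ differs from the number of external arrivals by $V_\ell(0)-V_\ell(jc)$. This has bounded second moment by Lemma~\ref{lem:backlog}, since the maximum of a random walk with bounded steps and negative drift has all moments.

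We shall put $N$ further intersections in front of the line, with a weak side stream at the first of them. Write
\[
G_N(w,p)=F_{N+\ell}(w/N,0,\dots,0,p).
\]
For $w=0$ the new intersections stay empty. As $B$ is invariant under shifts by $h$, we have $G_N(0,p)=F_\ell(p)$. In Subsections~\ref{sec:one} and~\ref{sec:smooth} we show that for small $w$ the map $G_N(w,\cdot)$ and its derivative are close to those of $F_\ell$, uniformly in $N$. In Subsection~\ref{sec:rank} we remove the remaining difference.

\subsection{Effect of one vehicle}\label{sec:one}

We first show that one extra side vehicle changes the output in a bounded number of slots, even if it joins a very long platoon.

A \emph{frame} of intersection $k\leq n-1$ is an interval $[s-h,s+h)$ with $s\in kh+c\Z$. It consists of the band slot $s-h$, then $h-1$ red slots, the band slot $s$, and the green slots $s+1,\dots,s+h-1$. Call an input \emph{admissible} if in every frame
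\begin{itemize}
\item[(a)] it is at most 2 in the band slots, at most 1 in each red slot and in slot $s+1$, and 0 in the slots $s+2,\dots,s+h-1$;
\item[(b)] if it equals 2 in slot $s-h$, then at most one vehicle arrives during the red slots.
\end{itemize}
The inputs $Y_1,\dots,Y_{n-1}$ are admissible for every configuration of side vehicles. This is clear for $Y_1$, and (a) passes from $Y_k$ to $Y_{k+1}$ by \eqref{eq:max}. For (b), note that a frame of intersection $k+1$ starts at a slot $s\in kh+c\Z$. If $O_k(s)=2$, then queue $k$ is empty throughout the green period that starts at $s$. Hence $O_k=Y_k$ on $s+1,\dots,s+h-1$, and these slots carry at most one vehicle.

Now feed one intersection with two admissible inputs, of rate below $g$, that differ in a single frame. The queue lengths $X$ and $X'$ agree before this frame. Within a frame a queue rises by at most $h+4$ and falls by at most $g$, so at its end they differ by at most $c+5$. Say $Z=X-X'\geq0$ at that time. From then on $Z$ stays nonnegative, and it stays zero once it is zero. The outputs can differ only in green slots $t$ with $X'(t-1)=0<X(t-1)$. In such a slot $Z$ changes by $O'(t)-O(t)=Y(t)-1$.

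We claim that $Z$ falls by at least one over every later frame in which the outputs differ. This is clear if $Z$ does not rise in the frame. A rise requires a band slot $t$ with $Y(t)=2$ and $X'(t-1)=0$, so the rises in a frame total at most two. If $t=s$, then $X'(s+1)=0$. If $t=s-h$, then $X'(s-1)\leq1$ by (b), and so $X'(s+1)\leq2$ by (a). In both cases $X'(s+3)=0$. In each of the $h-4\geq3$ slots $s+4,\dots,s+h-1$, the difference $Z$ then falls by one unless it is already zero. This proves the claim.

The two outputs therefore differ in at most $c+6$ frames. If two admissible inputs differ in $d$ frames, we change these frames one at a time, which preserves admissibility. The outputs then differ in at most $d(c+6)$ frames. Each frame meets two frames of the next intersection, so iterating along the line gives the following lemma.

\begin{lemma}\label{lem:one}
Adding one side vehicle at one of the intersections $n-\ell,\dots,n-1$ changes $O_{n-1}$ in at most $(2c+12)^\ell$ frames, whatever the value of $n$ and the other side vehicles.
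\end{lemma}

\subsection{Dependence on the side traffic}\label{sec:smooth}

Next we bound the time that a stretch of the line needs to empty. Take $\ell$ consecutive intersections among the first $n-1$, and number them $1,\dots,\ell$. Suppose that after time $t$ the stretch receives only the stream $B$, at its first intersection. Let $\tau_0=t$, and let $\tau_k$ be the first time from $\tau_{k-1}$ onwards at which $X_k=0$. By induction, queue $k$ receives $B$ after $\tau_{k-1}$ and stays empty after $\tau_k$.

Every slot in $(t,\tau_{k-1}]$ starts with one of the queues $1,\dots,k-1$ nonempty. By \eqref{eq:max}, queue $k$ then receives at most one vehicle, and only in slots of $\Gamma_{k-1}$. In any interval, $\Gamma_{k-1}$ has at most $g$ more slots than $\Gamma_k$. Going back to the last zero of $X_k$ in $[t,\tau_{k-1}]$, or to $t$ if there is none, we find $X_k(\tau_{k-1})\leq X_k(t)+g$. After $\tau_{k-1}$ the queue falls by $g-4\geq1$ per cycle until it is empty. Thus $\tau_k-\tau_{k-1}\leq c(X_k(t)+g)$. Summing over $k$, and using that the state does not depend on future input, we arrive at the next lemma.

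\begin{lemma}\label{lem:empty}
Let $\ell$ consecutive intersections among the first $n-1$ hold $V$ vehicles at time $t$, and let $L\geq V+g\ell$. If during $(t,t+Lc]$ they receive $B$ from upstream and no side vehicles, then they are all empty at time $t+Lc$.
\end{lemma}

We apply this lemma to both parts of the line that defines $G_N(w,p)$. Call its first $N$ intersections the \emph{head} and the next $\ell$ the \emph{tail}. Shift time by $Nh$, so that the tail has green sets $\Gamma_1,\dots,\Gamma_\ell$, and number the tail intersections $1,\dots,\ell$.

\vspace{.2cm}
\noindent\emph{The head.}
For an integer $T\geq1$, call a stream $Y$ \emph{$T$-quiet} if $Y=B$ on $(-T,T]$ and
\[
Y(s,t]\leq6(t-s)/c+3\qquad\text{for all }s\leq t\text{ with }|t|\leq T .
\]
The stream $B$ is $T$-quiet for every $T$. The external arrivals to the head in $(s,t]$ number at most $5(t-s)/c+3$. By Lemma~\ref{lem:backlog}, the head never holds more than $gN+3\leq2gN$ vehicles.

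Suppose that no side vehicle enters the head in $(-T-5gNc,T]$. By Lemma~\ref{lem:empty} with $L=3gN$, the head is empty throughout $[-T-2gNc,T]$, so its output equals $B$ on $(-T-2gNc,T]$. For $t-s\geq2gNc$, its output in $(s,t]$ is at most $2gN+5(t-s)/c+3\leq6(t-s)/c+3$. The output is therefore $T$-quiet. A union bound gives, for all $N\geq1$,
\begin{equation}\label{eq:quiet}
\P(\text{the output of the head is not $T$-quiet})\leq w(5g+2T).
\end{equation}

\vspace{.2cm}
\noindent\emph{The tail.}
We couple all $p$ through independent uniform variables $U_{k,j}$ on $[0,1]$, placing a side vehicle at \emph{position} $(k,j)$, that is, at intersection $k$ in slot $kh+1+jc$, when $U_{k,j}<p_k$. By the Glivenko--Cantelli theorem, the steady state is a.s.\ defined for all $p\in P_\ell$ at once. Fix $\bar p\in P_\ell$ with positive entries. Define $\bar W_k$ by \eqref{eq:W} for the side streams of $\bar p$, with $r_k=2\bar p_k$. These variables are a.s.\ finite, so there is an integer $R$ with $\P(\sum_k\bar W_k(0)\leq R)>0$. Put $L=R+4+2g\ell$.

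Call $t\in c\Z$ a \emph{reset time} if $\sum_k\bar W_k(t-Lc)\leq R$ and the side streams of $\bar p$ have no vehicle in $(t-Lc,t]$. These two events are independent and have positive probability. By the ergodic theorem, there are a.s.\ arbitrarily early and arbitrarily late reset times.

Let $t$ be a reset time with $[t-Lc,t]\subset[-T,T]$. Let the tail receive a $T$-quiet stream from upstream, the side vehicles of some $p\leq\bar p$, and at most one extra side vehicle outside $(t-Lc,t]$. Since $6+2\sum_k\bar p_k\leq g$, Lemma~\ref{lem:backlog} shows that the tail holds at most $g\ell+3+R+1$ vehicles at time $t-Lc$. By Lemma~\ref{lem:empty}, it is empty at time $t$.

\vspace{.2cm}
\noindent\emph{Derivatives.}
We use a version of Russo's formula \cite{russo}. First consider the tail alone, with input $B$. Let $f$ be the indicator of one of the patterns that define $F_\ell$, and let $f_i$ be the same indicator with the window shifted by $i$ cycles. Let $\nabla_{k,j}f$ be the value of $f$ with a vehicle at position $(k,j)$ minus its value without one, and put $\Delta_k=\sum_{i\in\Z}\nabla_{k,0}f_i$. A frame meets at most $m+2$ windows, so Lemma~\ref{lem:one} gives
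\begin{equation}\label{eq:bounded}
|\Delta_k|\leq\sum_{i\in\Z}|\nabla_{k,0}f_i|\leq(m+2)(2c+12)^\ell .
\end{equation}
Raise $p_k$ from $u_0$ to $u_1$, keeping $p\leq\bar p$. There is a reset time before the window, so only finitely many of the added vehicles affect $f$. Hence
\[
f\big|_{p_k=u_1}-f\big|_{p_k=u_0}=\sum_{j\in\Z}\mathbf 1_{\{u_0\leq U_{k,j}<u_1\}}\,\nabla_{k,j}f\big|_{p_k=U_{k,j}} .
\]
Take expectations, conditioning on $U_{k,j}=u$ in the $j$-th term. By stationarity, $\nabla_{k,j}f$ is distributed as $\nabla_{k,0}f_{-j}$. The bound \eqref{eq:bounded} therefore justifies Fubini's theorem, and
\begin{equation}\label{eq:russo}
\E_{p_k=u_1}[f]-\E_{p_k=u_0}[f]=\int_{u_0}^{u_1}\E_{p_k=u}[\Delta_k]\,\mathrm du .
\end{equation}
Since $\ell$ and $\bar p$ were arbitrary, \eqref{eq:russo} also holds for the line with a head. For the side roads of the tail, \eqref{eq:bounded} remains valid there with the same constant, by Lemma~\ref{lem:one}.

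\vspace{.2cm}
\noindent\emph{Comparison.}
Let $E_T$ be the event that there are reset times $t_-$ and $t_+$ with
\[
-T+Lc\leq t_-\leq-(m+1)c,\qquad(\ell+L)c\leq t_+\leq T-(m+1)c .
\]
This event does not depend on $N$, $w$ or $p$, and $\P(E_T)\to1$ as $T\to\infty$. Suppose that $E_T$ occurs, that $p\leq\bar p$, and that the tail receives a $T$-quiet stream. Then the tail is empty at $t_-$ and at $t_+$, both with and without a vehicle at $(k,0)$. This vehicle can change the output only in $[1,t_+]$. Every window that meets $[1,t_+]$ lies in $(t_-,T]$, where the output is determined by the side vehicles in $(t_-,T]$. These side vehicles thus determine $f$ and all $\Delta_k$.

Compare the line with a head and parameters $(w,p)$ to the line without a head and parameter $p'$, where $p,p'\leq\bar p$. By \eqref{eq:quiet}, the vectors $(f,\Delta_1,\dots,\Delta_\ell)$ of the two lines differ with probability at most
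\begin{equation}\label{eq:compare}
1-\P(E_T)+w(5g+2T)+2T\sum_k|p_k-p'_k| .
\end{equation}
Both vectors are bounded independently of $N$. We can make \eqref{eq:compare} small by first taking $T$ large, and then $w$ and $p-p'$ small. With $w=0$, this shows that $\E[f]$ and $\E[\Delta_k]$ are continuous in $p$, so that $\partial\E[f]/\partial p_k=\E[\Delta_k]$ by \eqref{eq:russo}. With $p=p'$, it gives convergence as $w\downarrow0$, uniformly in $N$. The last entry of $F_\ell$ is a polynomial, to which the head adds a term between $0$ and $w$ that does not depend on $p$. We have proved the following.

\begin{lemma}\label{lem:smooth}
For every $\ell$, the map $F_\ell$ is continuous and has continuous partial derivatives on $P_\ell$, one-sided where $p_k=0$. If $\bar p\in P_\ell$ has positive entries, then
\[
G_N(w,p)\to F_\ell(p)\quad\text{and}\quad\partial_pG_N(w,p)\to\partial_pF_\ell(p)\qquad\text{as }w\downarrow0,
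\]
uniformly in $N\geq1$ and $0\leq p\leq\bar p$.
\end{lemma}

\subsection{Matching the distributions}\label{sec:rank}

All maps $F_\ell$ take values in the same finite-dimensional space. Let $q$ be the largest rank of the Jacobian $\partial_pF_\ell(p)$, over all $\ell\geq1$ and $p\in P_\ell$. Clearly $q\geq1$. Fix $\ell$ and $p^*$ that attain this rank. A nonzero minor stays nonzero nearby, so we may assume that $p^*$ has positive entries. Put $y=F_\ell(p^*)$.

Choose a set $I$ of $q$ rows and a set $J$ of $q$ columns of $\partial_pF_\ell(p^*)$ that form an invertible matrix $H$. We vary only $\theta=(p_k)_{k\in J}$ and keep the other entries as in $p^*$. We write $F_\ell(\theta)$ and $G_N(w,\theta)$ accordingly, let $\theta^*$ correspond to $p^*$, and use a superscript $I$ for the selected rows.

Let $\Theta$ be a closed ball of radius $\delta>0$ around $\theta^*$. Take $\delta$ so small that the corresponding vectors $p$ are positive and bounded by a single $\bar p\in P_\ell$, and that $\|\mathrm{Id}-H^{-1}\partial_\theta F^I_\ell\|\leq1/4$ on $\Theta$. Define
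\[
\Phi_{N,w}(\theta)=\theta-H^{-1}\big(G_N^I(w,\theta)-y^I\big).
\]
By Lemma~\ref{lem:smooth} there is a $w_0\in(0,1-\sum_k\bar p_k)$, \emph{independent of $N$}, such that for $0\leq w\leq w_0$,
\[
\|\partial_\theta\Phi_{N,w}\|\leq\tfrac12\ \text{ on }\Theta,\qquad|\Phi_{N,w}(\theta^*)-\theta^*|\leq\tfrac14\delta .
\]
Thus $\Phi_{N,w}$ is a contraction of $\Theta$ into its interior, and $\partial_\theta G_N^I(w,\theta)$ is invertible on $\Theta$. The fixed point $\theta_N(w)$ is continuous on $[0,w_0]$, with $\theta_N(0)=\theta^*$. By the implicit function theorem it is continuously differentiable on $(0,w_0)$. It satisfies
\begin{equation}\label{eq:rowsI}
G_N^I(w,\theta_N(w))=y^I,\qquad0\leq w\leq w_0 .
\end{equation}

This matches the entries in $I$, and the maximality of $q$ takes care of the others. The Jacobian of $G_N$ with respect to $(w,\theta)$ consists of columns of the Jacobian of $F_{N+\ell}$, one of them divided by $N$. Its rank is therefore at most $q$. Its $q$ rows in $I$ are independent, so every other row is a linear combination of them. By \eqref{eq:rowsI}, the rows in $I$ annihilate the tangent vector $(1,\theta_N'(w))$, and hence all rows do. It follows that $G_N(w,\theta_N(w))$ is constant on $(0,w_0)$. By continuity,
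\begin{equation}\label{eq:match}
G_N(w_0,\theta_N(w_0))=G_N(0,\theta^*)=y\qquad\text{for every }N\geq1 .
\end{equation}

Equation \eqref{eq:match} compares two lines with $n=N+\ell+1$ intersections. In the line with parameters $(0,\theta^*)$ the head is empty. Its last queue is that of a fixed line with $\ell+1$ intersections, so $\E[X_n(t)]\leq C_0(\ell+1)$ by Theorem~\ref{thm:upper}. To the line with parameters $(w_0,\theta_N(w_0))$ we apply Lemma~\ref{lem:lower}, with $a=2$, $\beta=1$, $p_1=w_0/N$ and $K=\lfloor(N-\ell)/g\rfloor$. As $n\to\infty$ we have $K/n\to1/g$, and the lower bound in that lemma tends to $w_0\exp(-w_0)/(2g)>0$. This proves our main result.

\begin{theorem}\label{thm:main}
Fix $h\geq7$ and $m\geq1$. There are constants $\kappa,C>0$, depending on $h$ and $m$, with the following property. For every large $n$ there are two alternating lines of $n$ intersections, with $B_j\equiv2$ and loads below $5/h$, that differ only in their side probabilities and satisfy:
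\begin{itemize}
\item[(i)] the inputs of their last intersections have the same joint distribution on every window of $mc$ consecutive slots, and the same asymptotic variance;
\item[(ii)] in the first line, $\E[X_n(t)]\leq C$ for all $t$;
\item[(iii)] in the second line, $\P(X_n(t)\geq\kappa n)\geq\kappa$, and hence $\E[X_n(t)]\geq\kappa^2n$, for all $t$.
\end{itemize}
\end{theorem}

\begin{remark}
Consider any rule that estimates the mean queue length at an intersection from the signal settings of the network, the $m$-cycle distribution of the input to that intersection, and its asymptotic variance. The rule returns the same number for both lines, so its error is at least $(\kappa^2n-C)/2$ on one of them. This applies in particular to rules that fit a Markovian arrival process to these data, or that use moments and correlations at finitely many fixed lags. By Theorem~\ref{thm:upper}, the rule that always returns zero has error $O(n)$. For fixed $h$ and $m$, the smallest worst-case error on these lines is therefore of exact order $n$.
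\end{remark}

\section{Conclusions}\label{sec:concl}

A low load does not guarantee that a line of FCTL queues can be decomposed accurately. If the free flow in a green wave is denser than the discharge from a queue, rare side traffic can make the mean queue at one intersection proportional to the length of the line. This is the largest possible order. No fixed number of cycles reveals the effect, because a line with a bounded mean queue can produce exactly the same distribution over those cycles. On the other hand, a window that is long compared with $n$ determines the queue-length distribution up to a small error in total variation.

The results are asymptotic in $n$ and need $b>1$, so they do not conflict with the accuracy reported in \cite{BL} for ten intersections with time-homogeneous Poisson input. They also do not cover methods that retain information on all time scales, such as those based on the whole index of dispersion \cite{rqna}. Whether such methods can be uniformly accurate on FCTL networks, and how $\kappa$ in Theorem~\ref{thm:main} depends on $m$, are questions that we leave open.

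\end{document}
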